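# Uncoordinated inertia and relaxation in stochastic generalized Nash equilibrium seeking: an exact convergence condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relaxed-inertial forward-backward-forward algorithm for stochastic generalized Nash equilibrium problems, agents choose their own step sizes but share one inertia sequence and one relaxation sequence. We determine how much of this agreement is needed. Each agent is given private, time-varying values of all three parameters, which combine into one number per iteration, its *gain*. The algorithm converges almost surely in every monotone game, under every common scaling of the step sizes, if and only if the logarithm of each ratio of gains is a sequence of bounded variation plus a square-summable sequence. Matching pennies detects every violation. Consequently, an agent can offset arbitrary variations of its inertia through its own relaxation, without communication. Without this correction, even constant step sizes fail: every nonconstant periodic inertia in $[0,1/3)$, used by two of four players, causes divergence in some zero-sum game for all small step sizes.

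## I. Introduction

In a stochastic generalized Nash equilibrium problem, several agents minimize expected costs under shared constraints, using only sampled gradients. Operator splitting yields distributed algorithms for such problems [2]. For merely monotone games, Cui, Franci, Grammatico, Shanbhag and Staudigl [1] combined Tseng's forward-backward-forward (FBF) method [3] with inertia, relaxation and mini-batches, and proved almost sure convergence. Their step sizes are private, whereas the inertia $\alpha_k$ and the relaxation $\rho_k$ are common to the whole network. An agent therefore cannot restart or retune its momentum alone. Is this agreement a convenience of the proof, or does the algorithm need it?

The theory of relaxed-inertial splitting [4]–[8] treats parameters that are common to all coordinates. Locally chosen inertia appears in a proximal method for a class of aggregative games [9], and constant nonidentical momenta appear in a heavy-ball method for strongly monotone games [10]. Ochoa and Poveda [11] observe numerically that uncoordinated momentum resets slow down a continuous-time scheme, and they synchronize the resets. The closest general result is Vũ's variable-metric FBF theorem [12], built on [13]. It has no inertia or relaxation, and it covers private step sizes of bounded variation multiplied by a freely varying common factor bounded away from zero. Summable changes of the metric are still the working hypothesis in recent work [14]. On the negative side, periodically changing payoffs can destabilize some learning dynamics [15], [16]. To our knowledge, neither a convergence theorem nor a necessary condition is available for private time-varying inertia and relaxation in merely monotone games.

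The main result of this paper is a condition that is both necessary and sufficient. The agents need not agree on any individual parameter. Only the ratios of their gains matter, where the gain is the total displacement eventually caused by a unit gradient. Even without inertia and relaxation, the condition is strictly weaker than bounded variation of the step sizes. For necessity, we use the common step-size factor to steer the phase of the rotation in matching pennies. Averaging over a family of phases given by Kepler's equation turns the growth of the iterates into a linear functional, which is bounded exactly when the condition holds.

### A. Basic Notation

For a real sequence $y$, let $\Delta y_k=y_{k+1}-y_k$. We write $y\in\mathrm{BV}$ if $\sum_k|\Delta y_k|<\infty$, and $y\in\mathrm{BV}+\ell^2$ if $y$ is the sum of such a sequence and a square-summable one. The resolvent of $T$ is $\mathrm J_T=(\mathrm{Id}+T)^{-1}$, and $\mathrm N_C$ is the normal cone of $C$. In estimates, $C$ denotes a positive constant that does not depend on $k$ and may change from line to line.

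## II. Mathematical Setup

### A. Generalized Nash equilibrium problems

Each of $N\ge2$ agents chooses $u_i\in\mathbb R^{d_i}$ to minimize $f_i(u_i,\mathbf u_{-i})+g_i(u_i)$, subject to $m\ge0$ shared constraints $\sum_i(D_iu_i-b_i)\le0$. A variational equilibrium (v-GNE) is an equilibrium at which all agents have the same multiplier for these constraints.

**Standing Assumption 1.** Each $g_i$ is proper, convex and lower semicontinuous, and each $f_i(\cdot,\mathbf u_{-i})$ is convex and continuously differentiable. The pseudogradient $F=\mathrm{col}(\nabla_{u_i}f_i)_i$ is monotone and Lipschitz continuous. □

### B. Distributed GNE via operator splitting

The agents communicate over a connected undirected graph with Laplacian $\mathbf L$. Agent $i$ stores $x_i=(u_i,\mu_i,\lambda_i)$, where $\lambda_i$ is its copy of the multiplier and $\mu_i$ is auxiliary. With $\bar{\mathbf L}=\mathbf L\otimes I_m$, $\mathbf D=\mathrm{diag}(D_i)$ and $\bar b=\mathrm{col}(b_i)$, set

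$$
V(\mathbf x)=\begin{bmatrix}F(\mathbf u)+\mathbf D^\top\boldsymbol\lambda\\ \bar{\mathbf L}\boldsymbol\lambda\\ \bar b+\bar{\mathbf L}(\boldsymbol\lambda-\boldsymbol\mu)-\mathbf D\mathbf u\end{bmatrix},\qquad
T(\mathbf x)=\prod_i\partial g_i(u_i)\times\{0\}\times\mathrm N_{\mathbb R^{mN}_{\ge0}}(\boldsymbol\lambda).
$$

Then $V$ is monotone and Lipschitz, $T$ is maximally monotone, and the $\mathbf u$-component of each zero of $V+T$ is a v-GNE [1, Lemma 1, Prop. 1], [2, Thm. 2]. Moreover, $T$ is a product of operators $T_i$ acting on the blocks $x_i$. We fix $\ell_V>0$ throughout.

**Standing Assumption 2.** $V$ is $\ell_V$-Lipschitz and $\mathrm{zer}(V+T)\neq\varnothing$. □

### C. Stochastic GNEPs

At iteration $k$, the agents estimate $V$ at two points $Z_k$ and $Y_k$ from fresh mini-batches of size $S_k$. They obtain $\mathcal A_k=V(Z_k)+U_k$ and $\mathcal B_k=V(Y_k)+W_k$. Let $\mathcal F_k$ be the history before the first batch, and $\mathcal G_k$ the history before the second.

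**Standing Assumption 3.** $\mathbb E[U_k|\mathcal F_k]=\mathbb E[W_k|\mathcal G_k]=0$. The corresponding conditional second moments are at most $\sigma^2/S_k$, and $\sum_k1/S_k<\infty$. □

## III. A distributed algorithm with private schedules

Agent $i$ follows a deterministic *schedule* $(\gamma_{i,k},\alpha_{i,k},\rho_{i,k})_{k\ge1}$. As in [12], all step sizes may also be multiplied by a common factor. A *scaling* is a deterministic sequence $s_k\in(0,1]$ with $\sum_ks_k^2=\infty$. The last requirement is already needed by plain FBF in bilinear games.

---

**Algorithm 1.** Start from deterministic $X_0,X_1$. At iteration $k\ge1$, agent $i$ proceeds as follows.

(1) Inertial step:
$$Z_{i,k}=X_{i,k}+\alpha_{i,k}(X_{i,k}-X_{i,k-1}).$$

(2) After receiving its neighbors' $Z_{j,k}$:
$$Y_{i,k}=\mathrm J_{s_k\gamma_{i,k}T_i}(Z_{i,k}-s_k\gamma_{i,k}\mathcal A_{i,k}).$$

(3) After receiving its neighbors' $Y_{j,k}$:
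$$X_{i,k+1}=(1-\rho_{i,k})Z_{i,k}+\rho_{i,k}\big[Y_{i,k}+s_k\gamma_{i,k}(\mathcal A_{i,k}-\mathcal B_{i,k})\big].$$

---

Each agent separately respects the inertia–relaxation trade-off of Boţ, Sedlmayer and Vuong [6, (21)].

**Standing Assumption 4.** There are $\bar\gamma<1/\ell_V$ and $\bar\alpha_i<1$ with $\gamma_{i,k}\le\bar\gamma$ and $0\le\alpha_{i,k}\le\bar\alpha_i$. Furthermore, $\inf_k\gamma_{i,k}>0$, $\inf_k\rho_{i,k}>0$, and
$$
\limsup_k\rho_{i,k}<\frac{2}{1+\bar\gamma\ell_V}\cdot\frac{(1-\bar\alpha_i)^2}{2\bar\alpha_i^2-\bar\alpha_i+1}.\tag{1}
$$
□

Following Attouch and Cabot [5], let $t_{i,k}=1+\alpha_{i,k}+\alpha_{i,k}\alpha_{i,k+1}+\cdots$, so that
$$
t_{i,k}=1+\alpha_{i,k}t_{i,k+1},\qquad 1\le t_{i,k}\le(1-\bar\alpha_i)^{-1}.\tag{2}
$$
We define the *gain* of agent $i$ as
$$
\theta_{i,k}=\gamma_{i,k}\,\rho_{i,k}\,t_{i,k+1}.
$$
The gains are bounded and bounded away from zero.

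*Matching pennies between $i$ and $j$* is the noise-free game with $u_i,u_j\in[-1,1]$, $f_i=\ell_Vu_iu_j=-f_j$ and $m=0$. All other agents have the single action $0$. The origin is the only equilibrium.

**Theorem 1.** For given schedules, the following are equivalent.

(i) For every game and oracle satisfying Standing Assumptions 1–3, every scaling and every initialization, $X_k$ converges almost surely to a zero of $V+T$. In particular, the actions converge to a v-GNE.

(ii) For all $i\ne j$, every scaling and every initialization, $X_k\to0$ in matching pennies between $i$ and $j$.

(iii) For all $i,j$,
$$
\big(\log(\theta_{i,k}/\theta_{j,k})\big)_k\in\mathrm{BV}+\ell^2.\tag{3}
$$

Under (iii), we also have $\sum_ks_k^2\,\mathbb E\,\mathrm{dist}^2\big(0,(V+T)(Y_k)\big)<\infty$.

*Proof.* Clearly (i) implies (ii). See Section V-B for (iii)⇒(i) and the last claim, and Section V-C for (ii)⇒(iii). ∎

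**Remark 1.** The sufficiency proof works for any blocks over which $T$ is a product. Thus $u_i$, $\mu_i$ and $\lambda_i$ may have separate schedules. The scheme of [1] has $s_k=1$, constant step sizes and common $\alpha_k,\rho_k$, so its ratios in (3) are constant.

When (3) fails, the scaling that prevents convergence is built from the schedules. We do not claim that (3) is necessary for the single scaling $s_k\equiv1$. The next result shows that it cannot simply be dropped there.

**Theorem 2.** Let $(\alpha_k)$ be a nonconstant periodic sequence in $[0,1/3)$. Let $N=4$, $s_k=\rho_{i,k}=1$ and $\gamma_{i,k}=\gamma$. Suppose that agents 1 and 2 use inertia $\alpha_k$, while agents 3 and 4 use none. There is an unconstrained monotone zero-sum game, with scalar actions, bilinear costs and a unique equilibrium, in which the noise-free algorithm has exponentially growing trajectories for every sufficiently small $\gamma>0$.

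*Proof.* See Section V-D. ∎

**Remark 2.** These schedules satisfy (1) for small $\gamma$. By Theorem 1, the algorithm converges if all four agents use $\alpha_k$, and also if none does. Theorem 2 covers periodic restarts, alternated inertia, and arbitrarily small oscillations. If the actions are restricted to $[-1,1]$, the equilibrium remains unstable, since the iteration near it is unchanged.

## IV. Examples

We use that Lipschitz functions preserve $\mathrm{BV}+\ell^2$ (Lemma 1(a) below).

**Corollary 1 (Local compensation).** Suppose each agent picks its step sizes and inertia arbitrarily within the bounds of Standing Assumption 4, and sets
$$
\rho_{i,k}=\theta_i/(\gamma_{i,k}t_{i,k+1}),\tag{4}
$$
with a private constant $\theta_i>0$ small enough for (1). Then Theorem 1(i) holds.

*Proof.* All gains are constant. ∎

For instance, the divergence in Theorem 2 disappears if agents 1 and 2 use $\rho_{i,k}=1/t_{i,k+1}$.

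Rule (4) can also be run online. Starting from $t_{i,1}=1$, the agent picks any $\mathcal F_k$-measurable $t_{i,k+1}\in[1,1+\bar\alpha_i]$ at iteration $k$. It sets $\alpha_{i,k}=(t_{i,k}-1)/t_{i,k+1}$, as in accelerated gradient methods, and uses (4). Section V-B applies unchanged, because (2) holds pathwise and the gains are constant. Choosing $t_{i,k+1}=1$ restarts the momentum at the next iteration, so adaptive restarts need no synchronization.

**Corollary 2 (One agent varies its inertia).** Suppose all parameter sequences, except possibly $(\alpha_{1,k})_k$, lie in $\mathrm{BV}+\ell^2$. Then Theorem 1(i) holds if and only if $(\alpha_{1,k})_k\in\mathrm{BV}+\ell^2$.

*Proof.* It suffices to show that $\alpha\in\mathrm{BV}+\ell^2$ if and only if $t\in\mathrm{BV}+\ell^2$. One direction follows from $\alpha_k=(t_k-1)/t_{k+1}$. For two inertia sequences in $[0,\bar\alpha]$, (2) gives
$$
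|t_k-t'_k|\le(1-\bar\alpha)^{-1}\sum_{l\ge0}\bar\alpha^{\,l}|\alpha_{k+l}-\alpha'_{k+l}|.
$$
Let $\alpha'$ be the BV part of $\alpha$, projected onto $[0,\bar\alpha]$. Then $t-t'\in\ell^2$. Comparing $\alpha'$ with its shift gives $t'\in\mathrm{BV}$. ∎

In particular, monotone private schedules always work. Convergence of the parameters is not enough. For $\alpha_{1,k}=\alpha+c(-1)^kk^{-a}$ with $a,c>0$, the condition holds exactly when $a>1/2$, since members of $\mathrm{BV}+\ell^2$ have square-summable increments.

**Corollary 3 (Shifted counters).** Suppose $N=2$ and agent 2 runs the schedule of agent 1 one iteration ahead. Then Theorem 1(i) holds if and only if $\sum_k(\Delta\theta_{1,k})^2<\infty$.

*Proof.* The log-ratio is $y_k=\Delta\log\theta_{1,k}$, and the stated condition means $y\in\ell^2$. Suppose $y=y'+e$ with $y'\in\mathrm{BV}$ and $e\in\ell^2$. The partial sums of $y$ are bounded, so summation by parts gives $\sum_{k\le n}y_k^2\le C+\|e\|_2(\sum_{k\le n}y_k^2)^{1/2}$. Hence $y\in\ell^2$. ∎

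## V. Analysis

### A. Preparatory facts

Let $\Gamma_k=\mathrm{diag}(\gamma_{i,k}I)$ and $\Theta_k=\mathrm{diag}(\theta_{i,k}I)$. Write $\langle x,y\rangle_k=\langle\Gamma_k^{-1}x,y\rangle$. The norms $\|\cdot\|_k$ are uniformly equivalent to the Euclidean norm. Define
$$
\begin{aligned}
v_k&=X_k-X_{k-1},& R_k&=Z_k-Y_k,\\
G_k&=R_k-s_k\Gamma_k(\mathcal A_k-\mathcal B_k),& Q_{i,k}&=X_{i,k}+(t_{i,k}-1)v_{i,k}.
\end{aligned}
$$
The point $Q_k$ is where inertia alone would carry the iterates. Algorithm 1 and (2) give
$$
v_{i,k+1}=\alpha_{i,k}v_{i,k}-\rho_{i,k}G_{i,k},\qquad Q_{k+1}=Q_k-\Theta_k\Gamma_k^{-1}G_k.\tag{5}
$$

**Lemma 1.** (a) Let $y^1,\dots,y^n\in\mathrm{BV}+\ell^2$ take values in compact intervals, and let $h$ be Lipschitz on the product of these intervals. Then $h(y^1,\dots,y^n)\in\mathrm{BV}+\ell^2$.

(b) Let $y\notin\mathrm{BV}+\ell^2$. For all $k_0\ge1$ and $\epsilon,K>0$, there is a finitely supported sequence $\beta$, vanishing for $k\le k_0$, such that
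$$
\|\beta\|_\infty\le\epsilon,\qquad\|\Delta\beta\|_2\le\epsilon,\qquad\sum_ky_k\Delta\beta_k\ge K.
$$

*Proof.* (a) Project the BV parts onto the intervals and apply $h$. The result is in BV and differs from $h(y^1,\dots,y^n)$ by an $\ell^2$ sequence.

(b) Otherwise the linear functional $(\beta,\Delta\beta)\mapsto\sum_ky_k\Delta\beta_k$ is bounded on the subspace of $c_0\times\ell^2$ formed by the finitely supported $\beta$ that vanish for $k\le k_0$. By the Hahn–Banach theorem it equals $\sum_kz_k\beta_k+\sum_ke_k\Delta\beta_k$ for some $z\in\ell^1$ and $e\in\ell^2$. Taking $\beta$ to be the unit vector at $k+1$ gives $\Delta(y-e)_k=-z_{k+1}$ for $k\ge k_0$. Thus $y-e\in\mathrm{BV}$, a contradiction. ∎

**Lemma 2 (Robbins–Siegmund [17]).** Let $H_k,\delta_k$ be nonnegative, integrable and adapted. Let $\eta_k,\eta_k'\ge0$ be deterministic and summable. If
$$
\mathbb E[H_{k+1}|\mathcal F_k]\le(1+\eta_k)H_k-\delta_k+\eta'_k
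$$
for all large $k$, then $H_k$ converges almost surely and $\sum_k\mathbb E\delta_k<\infty$.

### B. Convergence analysis

We prove one dissipation inequality per agent and then add them, as in passivity arguments [18]. Weighting by $t_{k+1}$ is the device of [5]. Fix $p\in\mathrm{zer}(V+T)$ and $\varepsilon>0$, and put
$$
\nu_i=\frac{\bar\alpha_i(1+\bar\alpha_i)}{1-\bar\alpha_i}+\varepsilon,\qquad
E_{i,k}=\|Q_{i,k}-p_i\|^2+t_{i,k}(\nu_i+1-t_{i,k})\|v_{i,k}\|^2.
$$
By (2), $E_{i,k}\ge\|Q_{i,k}-p_i\|^2+\varepsilon\|v_{i,k}\|^2$.

**Lemma 3 (Local recursion).** For every agent, with the index $i$ omitted,
$$
E_{k+1}\le E_k-\varepsilon\|v_k\|^2-\rho_kt_{k+1}\Big[2\langle G_k,Z_k-p\rangle-\rho_k\Big(1+\frac{\nu}{1-\bar\alpha}\Big)\|G_k\|^2\Big].
$$

*Proof.* Let $h_k=\|X_k-p\|^2$ and $P_k=h_{k-1}+t_k(h_k-h_{k-1})$. Since $Q_k=t_kX_k+(1-t_k)X_{k-1}$, we have $E_k=P_k+\nu t_k\|v_k\|^2$. Expanding $X_{k+1}=Z_k-\rho_kG_k$ and using (2),
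$$
\begin{aligned}
P_{k+1}-P_k&=t_{k+1}\big[h_{k+1}-h_k-\alpha_k(h_k-h_{k-1})\big]\\
&=t_{k+1}\big[\alpha_k(1+\alpha_k)\|v_k\|^2-2\rho_k\langle G_k,Z_k-p\rangle+\rho_k^2\|G_k\|^2\big].
\end{aligned}
$$
Here $t_{k+1}\alpha_k(1+\alpha_k)\le\nu-\varepsilon$. Convexity and (5) give $\|v_{k+1}\|^2\le\alpha_k\|v_k\|^2+\rho_k^2\|G_k\|^2/(1-\bar\alpha)$. Therefore
$$
t_{k+1}\|v_{k+1}\|^2-t_k\|v_k\|^2\le-\|v_k\|^2+\frac{t_{k+1}\rho_k^2}{1-\bar\alpha}\|G_k\|^2.
$$
Add $\nu$ times this inequality to the previous identity. ∎

The next lemma is a noisy form of the usual FBF estimate; compare [3], [6]. Let $\delta=\bar\gamma\ell_V<1$.

**Lemma 4.** We have $a_k:=(s_k\Gamma_k)^{-1}G_k-W_k\in(V+T)(Y_k)$ and $\|R_k\|\le C(\|G_k\|+\|W_k-U_k\|)$. For every $c<2/(1+\delta)$,
$$
2\langle G_k,Z_k-p\rangle_k\ge c\|G_k\|_k^2+2s_k\langle W_k,Y_k-p\rangle-C\|W_k-U_k\|^2.
$$

*Proof.* The inclusion follows from $(s_k\Gamma_k)^{-1}R_k-\mathcal A_k\in T(Y_k)$. Monotonicity gives $\langle a_k,Y_k-p\rangle\ge0$, and hence
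$$
\langle G_k,Z_k-p\rangle_k\ge\langle G_k,R_k\rangle_k+s_k\langle W_k,Y_k-p\rangle.
$$
Put $\bar G_k=G_k-s_k\Gamma_k(W_k-U_k)=R_k-s_k\Gamma_k(V(Z_k)-V(Y_k))$. Then $\|\bar G_k-R_k\|_k\le\delta\|R_k\|_k$, so
$$
(1-\delta)\|R_k\|_k\le\|\bar G_k\|_k\le(1+\delta)\|R_k\|_k.
$$
This proves the bound on $R_k$, and also
$$
2\langle\bar G_k,R_k\rangle_k\ge\|\bar G_k\|_k^2+(1-\delta^2)\|R_k\|_k^2\ge\frac2{1+\delta}\|\bar G_k\|_k^2.
$$
Replacing $\bar G_k$ by $G_k$ changes the outer terms by at most $C(\|G_k\|+\|W_k-U_k\|)\|W_k-U_k\|$. Young's inequality finishes the proof. ∎

*Proof of (iii)⇒(i).* Note that
$$
1+\frac{\bar\alpha(1+\bar\alpha)}{(1-\bar\alpha)^2}=\frac{2\bar\alpha^2-\bar\alpha+1}{(1-\bar\alpha)^2}.
$$
By (1), we can choose $\varepsilon>0$ and $c_0<c<2/(1+\delta)$ such that $\rho_{i,k}(1+\nu_i/(1-\bar\alpha_i))\le c_0$ for all $i$ and all large $k$.

By (3), there are weights $w_{i,k}>0$ and errors $e_{i,k}$ with
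$$
w_{i,k}\theta_{i,k}=\theta_{1,k}(1+e_{i,k}),\qquad(\log w_{i,k})_k\in\mathrm{BV},\qquad(e_{i,k})_k\in\ell^2.
$$
The weights have positive limits $w_i$. The sequence $e_k=\max_i|e_{i,k}|$ is square-summable, and $\eta_k=\max_i|w_{i,k+1}/w_{i,k}-1|$ is summable.

Let $H_k=\sum_iw_{i,k}E_{i,k}$, so that $\|Z_k-p\|^2\le CH_k$. Multiply Lemma 3 by $w_{i,k}$ and sum over $i$. For some $c_1>0$ and all large $k$,
$$
\begin{aligned}
\frac{H_{k+1}}{1+\eta_k}\le{}&H_k-c_1\|v_k\|^2-\theta_{1,k}\big[2\langle G_k,Z_k-p\rangle_k-c_0\|G_k\|_k^2\big]\\
&+Ce_k\|G_k\|\big(\|Z_k-p\|+\|G_k\|\big).
\end{aligned}
$$
Lemma 4 leaves the margin $\theta_{1,k}(c-c_0)\|G_k\|_k^2$. Since $e_k\to0$, Young's inequality absorbs the last term into half of this margin, at the cost of $Ce_k^2H_k$. Relative errors are absorbed in a similar way in [19]. Thus, for some $c_2>0$ and all large $k$,
$$
\begin{aligned}
\frac{H_{k+1}}{1+\eta_k}\le{}&(1+Ce_k^2)H_k-c_2\big(\|v_k\|^2+\|G_k\|^2\big)\\
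&-2\theta_{1,k}s_k\langle W_k,Y_k-p\rangle+C\|W_k-U_k\|^2.
\end{aligned}
$$
All iterates are square integrable by induction. The inner product has conditional mean zero because $Y_k$ is $\mathcal G_k$-measurable. By Lemma 2, $H_k$ converges almost surely and $\sum_k\mathbb E(\|v_k\|^2+\|G_k\|^2)<\infty$. Consequently $\sum_ks_k^2\mathbb E\|a_k\|^2<\infty$, which is the last claim of Theorem 1.

Almost surely, $X_k$ is bounded, $X_k-Y_k\to0$, and $\liminf_k\|a_k\|=0$. The last fact uses $\sum_ks_k^2=\infty$. Since the graph of $V+T$ is closed, some cluster point $\bar X$ of $X_k$ is a zero.

As $v_k\to0$, convergence of $H_k$ implies convergence of $\sum_iw_i\|X_{i,k}-p_i\|^2$. Almost surely this holds for all $p$ in a countable dense subset of $\mathrm{zer}(V+T)$, and hence for all zeros $p$ by the triangle inequality. Taking $p=\bar X$ gives $X_k\to\bar X$. ∎

### C. Necessity of the gain condition

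Suppose (3) fails for agents 1 and 2, and consider matching pennies between them. We ignore the other agents. After absorbing $\ell_V$ into the step sizes, we have $F(u)=Mu=(u_2,-u_1)$ and $\gamma_{i,k}<1$.

We first study the *free iteration*, in which the box constraints are removed and $s_k=0$ is allowed. It satisfies $G_k=s_k\Gamma_kM(Z_k-s_k\Gamma_kMZ_k)$. All constants below depend only on the schedules. Put
$$
\Phi_k(\phi)=\log\big(\theta_{2,k}\cos^2\tfrac\phi2+\theta_{1,k}\sin^2\tfrac\phi2\big).
$$
These functions are $2\pi$-periodic and uniformly bounded.

**Lemma 5 (Steering the phase).** There are $\epsilon\in(0,\frac12]$ and $C>0$ with the following property. Let $Q_{k_1}\ne0$ have polar angle $\phi_{k_1}/2$, and let $\|v_{k_1}\|\le\epsilon\|Q_{k_1}\|$. Prescribe $\phi_{k_1+1},\dots,\phi_n$ with $0\le\Delta\phi_k\le4\epsilon$. Then there are $s_{k_1},\dots,s_{n-1}\in[0,1]$ for which the free iteration satisfies
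$$
\log\frac{\|Q_n\|^2}{\|Q_{k_1}\|^2}\ge\sum_{k=k_1}^{n-1}\big[\Phi_k(\phi_k)-\Phi_k(\phi_{k+1})\big]-C\Big(1+\sum_{k=k_1}^{n-1}(\Delta\phi_k)^2\Big).\tag{6}
$$

*Proof.* Let $r_k=\|v_k\|/\|Q_k\|$ and $\bar\alpha=\max(\bar\alpha_1,\bar\alpha_2)$. We have $\|Z_k-Q_k\|\le C\|v_k\|$. For $r_k\le1$, (5) therefore gives $\|v_{k+1}\|\le(\bar\alpha r_k+Cs_k)\|Q_k\|$ and
$$
Q_{k+1}=Q_k+s_k\big(-\theta_{1,k}Q_{2,k},\ \theta_{2,k}Q_{1,k}\big)+O\big(s_k(s_k+r_k)\|Q_k\|\big).\tag{7}
$$
Let $\mathcal E_k(q)=\theta_{2,k}q_1^2+\theta_{1,k}q_2^2$. The cross product of $Q_k$ with the leading direction in (7) is $\mathcal E_k(Q_k)$. Hence there are $\epsilon_0\in(0,1]$ and $c>0$ such that, whenever $s_k,r_k\le\epsilon_0$:

- $\|Q_{k+1}-Q_k\|\le\|Q_k\|/2$;
- the signed angle from $Q_k$ to $Q_{k+1}$ is at least $cs_k$;
- $r_{k+1}\le\frac{1+\bar\alpha}2r_k+Cs_k$.

The angle is continuous in $s_k$ and vanishes at $s_k=0$. If $2\epsilon\le c\epsilon_0$, some $s_k\le\Delta\phi_k/(2c)$ makes it exactly $\Delta\phi_k/2$. For small enough $\epsilon$, the third property keeps $r_k\le\epsilon_0$, so this choice can be made at every step. The same property gives $\sum_kr_k^2\le C(1+\sum_ks_k^2)$.

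The leading direction in (7) is orthogonal to $\nabla\mathcal E_k(Q_k)$. Thus
$$
\log\mathcal E_k(Q_{k+1})-\log\mathcal E_k(Q_k)=O(s_k^2+r_k^2).
$$
Since $\log\mathcal E_k(Q_l)=\log\|Q_l\|^2+\Phi_k(\phi_l)$ for $l=k,k+1$, summation gives (6). ∎

The first sum in (6) is nonlinear in the phases, and the phases can only increase. The test sequences of Lemma 1(b) enter linearly and move in both directions. The following averaging argument connects the two.

**Lemma 6 (Amplification).** From any time $k_0$ and any state with $Q_{k_0}\ne0$, finitely many factors $s_k\in[0,1]$ can make $\|Q_n\|$ arbitrarily large in the free iteration.

*Proof.* Set
$$
\kappa_k=\frac{\sqrt{\theta_{2,k}}-\sqrt{\theta_{1,k}}}{\sqrt{\theta_{2,k}}+\sqrt{\theta_{1,k}}}=\tanh\Big(\frac14\log\frac{\theta_{2,k}}{\theta_{1,k}}\Big).
$$
This sequence stays in a compact subinterval of $(-1,1)$, so $\kappa\notin\mathrm{BV}+\ell^2$ by Lemma 1(a). Up to a term independent of $\phi$,
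$$
\Phi_k(\phi)=\log|1+\kappa_ke^{\mathrm i\phi}|^2=2\sum_{l\ge1}\frac{(-1)^{l-1}\kappa_k^l}{l}\cos l\phi.
$$
It follows that
$$
\frac1{2\pi}\int_0^{2\pi}\Phi_k(\phi)\cos\phi\,d\phi=\kappa_k.\tag{8}
$$

First use $s_k=0$. Then $Q_k$ is constant and $v_k\to0$, so the hypothesis of Lemma 5 holds at some time $k_1$. Let $k_2=k_1+\lceil2\pi/\epsilon\rceil$. Given $K>0$, take $\beta$ from Lemma 1(b) for the sequence $\kappa$, vanishing for $k\le k_2$ and for $k\ge n$.

For $\psi\in\mathbb R$ and $k_2\le k\le n$, define $\phi_k=\phi_k(\psi)$ by Kepler's equation
$$
\phi_k-\beta_k\sin\phi_k=\psi+\sum_{l=k_2}^{k-1}|\Delta\beta_l|.\tag{9}
$$
The left side has derivative at least $1/2$ in $\phi_k$, so the solution is unique. Subtracting consecutive equations gives
$$
(\phi_{k+1}-\beta_k\sin\phi_{k+1})-(\phi_k-\beta_k\sin\phi_k)=|\Delta\beta_k|+\Delta\beta_k\sin\phi_{k+1}.
$$
Therefore $0\le\Delta\phi_k\le4|\Delta\beta_k|\le4\epsilon$ for every $\psi$.

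Now average over $\psi\in[\phi_{k_1},\phi_{k_1}+2\pi]$. By (9), $\phi_l$ modulo $2\pi$ has density $(1-\beta_l\cos\phi)/(2\pi)$. By (8), the average of
$$
\sum_{k=k_2}^{n-1}\big[\Phi_k(\phi_k)-\Phi_k(\phi_{k+1})\big]
$$
is exactly $\sum_k\kappa_k\Delta\beta_k\ge K$. Fix $\psi$ for which the sum is at least $K$.

Join $\phi_{k_1}$ to $\phi_{k_2}=\psi$ by equal increments, each at most $\epsilon$. These $k_2-k_1$ steps contribute a bounded amount to (6). Also $\sum_{k\ge k_2}(\Delta\phi_k)^2\le16\epsilon^2$. Lemma 5 gives $\log(\|Q_n\|^2/\|Q_{k_0}\|^2)\ge K-C$, with $C$ independent of $K$. ∎

*Proof of (ii)⇒(iii).* We restore the box constraints and construct a scaling for which $X_k\not\to0$.

First, if $Q_k\ne0$, at most one $s_k\in(0,1]$ gives $Q_{k+1}=0$. Indeed, $G_k=R_k-s_k\Gamma_kMR_k$ yields
$$
\|G_k\|_k^2=(1+s_k^2\gamma_{1,k}\gamma_{2,k})\|R_k\|_k^2.
$$
Each $|R_{i,k}|$ has the form $|z-\mathrm{proj}_{[-1,1]}(z-s_ka)|$, which is nondecreasing in $s_k$. So $\|G_k\|_k$ is strictly increasing in $s_k$ wherever it is positive. By (5), $Q_{k+1}=0$ prescribes a nonzero value of $G_k$, and the claim follows.

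Call the state at time $k$ *small* if $\|X_k\|,\|X_{k-1}\|\le1/6$. In that case $\|Z_k-s_k\Gamma_kMZ_k\|\le1$, so the constrained and free steps coincide.

Start from any $X_0=X_1\neq0$ and proceed in rounds. A round begins at a time $k$ with $Q_k\ne0$. Choose $s_k\in[\frac12,1]$ with $Q_{k+1}\ne0$. By Lemma 6, some $s_{k+1},\dots,s_{n-1}$ lead the free iteration from this state to a state that is not small. By continuity, the same holds for all choices in a product of nondegenerate subintervals of $[0,1]$.

Select the factors successively from these intervals, avoiding zero and the exceptional value for the constrained iteration. The two iterations agree until the first state that is not small, so the constrained iteration reaches such a state during the round. Moreover $Q_n\ne0$, so the next round can begin.

Every round contributes at least $1/4$ to $\sum_ks_k^2$. We obtain a scaling with $\limsup_k\|X_k\|\ge1/6$, and (ii) fails. ∎

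### D. Instability at constant step size

We prove Theorem 2. Extend $\alpha_k$ periodically to $\mathbb Z$, with period $n$ and maximum $\bar\alpha<1/3$. Sums and sequence norms below run over one period.

Let $\tau_k=t_k-1$, let $\bar\tau$ be its mean, and put $\bar t=1+\bar\tau$ and $\tilde\tau_k=\tau_k-\bar\tau$. Since $\alpha_k=\tau_k/t_{k+1}$ is nonconstant, $\tilde\tau\ne0$. Let $\zeta$ be the periodic solution of $\zeta_{k+1}=\alpha_k(1+\zeta_k)$.

**Lemma 7.** $\chi:=\frac12\|\tilde\tau\|_2^2+\sum_k\tilde\tau_k\tau_k\zeta_k>0$.

*Proof.* Put $\tilde\zeta_k=\zeta_k-\bar\tau$. From $t_{k+1}\zeta_{k+1}=\tau_k(1+\zeta_k)$ we get
$$
t_{k+1}\tilde\zeta_{k+1}=\tau_k\tilde\zeta_k+(1+\bar\tau)\tilde\tau_k-\bar\tau\tilde\tau_{k+1}.
$$
By (2), $\tau_k\le\bar\alpha t_k$. Hence $\|\tau\tilde\zeta\|_2\le\bar\alpha\big(\|\tau\tilde\zeta\|_2+(1+2\bar\tau)\|\tilde\tau\|_2\big)$. The Cauchy–Schwarz inequality now gives
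$$
\chi=(\tfrac12+\bar\tau)\|\tilde\tau\|_2^2+\sum_k\tilde\tau_k\tau_k\tilde\zeta_k\ge(1+2\bar\tau)\Big(\frac12-\frac{\bar\alpha}{1-\bar\alpha}\Big)\|\tilde\tau\|_2^2>0.\qquad∎
$$

*Proof of Theorem 2.* Identify $\mathbb R^4$ with $\mathbb C^2$ through $z=(u_1+\mathrm iu_2,\ u_3+\mathrm iu_4)$. Let
$$
\Lambda_k=\mathrm{diag}(t_k,1),\quad\bar\Lambda=\mathrm{diag}(\bar t,1),\quad P=\mathrm{diag}(1,0),\quad q=(1,-1)^\top.
$$
For $\omega>0$ to be chosen, set $A=\omega\bar\Lambda^{-1}+qq^\top$ and $F(z)=-\mathrm iAz$. As a real matrix, $F$ is skew-symmetric and invertible. It is the pseudogradient of the bilinear costs $f_i(u)=u_iF_i(u)$, which sum to zero.

Let $v_k\in\mathbb C$ now denote the velocity of the first complex coordinate, and let $\mathbf e=(1,0)^\top$. Then (5) reads
$$
\begin{aligned}
Z_k&=Q_k-\alpha_k\tau_{k+1}v_k\mathbf e,\\
Q_{k+1}&=Q_k+\Lambda_{k+1}(\mathrm i\gamma A-\gamma^2A^2)Z_k,\\
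v_{k+1}&=\alpha_kv_k+\mathbf e^\top(\mathrm i\gamma A-\gamma^2A^2)Z_k.
\end{aligned}
$$
At $\gamma=0$, the map over one period is $\mathrm{diag}(1,1,\prod_k\alpha_k)$. Spectral projections onto isolated groups of eigenvalues depend analytically on the matrix [20, Ch. II]. So, for small $\gamma$, the spectral subspace at time $k$ for the two eigenvalues near $1$ is a graph $v=\gamma l_k(\gamma)Q$. The row vector $l_k$ is analytic in $\gamma$ and periodic in $k$.

The iteration maps each graph into the next. Comparing first-order terms gives $l_{k+1}(0)=\alpha_kl_k(0)+\mathrm i\mathbf e^\top A$, and hence $l_k(0)=\mathrm i(1+\zeta_k)\mathbf e^\top A$. On the graphs, therefore,
$$
Q_k=\big[I+\mathrm i\gamma\Lambda_kA+\gamma^2\Lambda_kA(\tau_k\zeta_kP-I)A+O(\gamma^3)\big]Q_{k-1}.
$$
The product over one period is $I+\mathrm i\gamma n\bar\Lambda A+\gamma^2BA+O(\gamma^3)$, where
$$
B=\sum_k\Lambda_kA\Big(\tau_k\zeta_kP-I-\sum_{l<k}\Lambda_l\Big).
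$$

Let $\mathbf 1=(1,1)^\top$ and $y=\bar\Lambda^{-1}\mathbf 1$, so that $A\mathbf 1=\omega y$. The eigenvalues of $\bar\Lambda A$ are $\omega$ and $\omega+\bar t+1$. The first has right eigenvector $\mathbf 1$ and left eigenvector $y$. First-order perturbation of this simple eigenvalue shows that the period map has an eigenvalue
$$
1+\mathrm i\gamma n\omega+\gamma^2\omega\,\frac{y^\top By}{y^\top\mathbf 1}+O(\gamma^3).\tag{10}
$$
We have $y^\top\Lambda_kq=\tilde\tau_k/\bar t$, $q^\top Py=1/\bar t$ and $\sum_k\tilde\tau_k=0$. Thus
$$
y^\top By=\frac1{\bar t^{\,2}}\Big(\sum_k\tilde\tau_k\tau_k\zeta_k-\sum_{l<k}\tilde\tau_k\tilde\tau_l\Big)+O(\omega)=\frac{\chi}{\bar t^{\,2}}+O(\omega).
$$
By Lemma 7, we can fix $\omega>0$ so that this real number is positive. This fixes the game. For every sufficiently small $\gamma>0$, the eigenvalue (10) has real part greater than $1$, and its eigenvector generates an exponentially growing trajectory. ∎

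## VI. Conclusion

Agents running the relaxed-inertial FBF algorithm need not share their inertia or relaxation. Convergence in all monotone games and under all scalings is equivalent to condition (3) on their gains, and each agent can do its part alone by following (4). Uncompensated periodic inertia can destabilize the algorithm even at a constant step size. An exact criterion for the single scaling $s_k\equiv1$, and the case of vanishing relaxation parameters, remain open.
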